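# An elementary proof of the central limit theorem for analysis of covariance estimators in stepped wedge cluster randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepped wedge cluster randomized experiments (SW-CREs) move clusters from control to treatment at randomly allocated times. Chen and Li gave a finite population central limit theorem for four analysis of covariance (ANCOVA) estimators under this design. We give a short proof that treats the four estimators together. It uses the normal equations, a variance bound for simple random sampling, and Hájek's coupling. The only limit theorem imported is Lindeberg's, for independent scalar variables. We also show that the original statement needs a correction, because its hypotheses do not make the fitted slopes consistent. We prove its conclusion, with the same variance, whenever the slopes are consistent, and give a moment condition that ensures this. An example satisfying all the original hypotheses shows that this condition cannot be deleted and that its rate is sharp.

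## 1 Introduction

In a stepped wedge cluster randomized experiment (SW-CRE), every cluster starts under control and crosses over to treatment at a randomly allocated period (Hussey and Hughes, 2007). Chen and Li (2023) defined weighted average treatment effects for this design and proposed four analysis of covariance (ANCOVA) estimators. Their Theorem 1 states that each estimator is consistent and asymptotically normal under the randomization distribution, whether or not the working model is correct.

Two difficulties arise in proving such a result. First, assignments are dependent across both clusters and periods. Second, the estimators involve random denominators and fitted slopes. The original argument, as outlined in the main text of that article, derives closed forms for the four estimators and rewrites them in terms of one arm per adoption time. It applies the vector central limit theorem (CLT) of Li and Ding (2017), which rests on a permutation CLT of Fraser (1956). It then applies the finite population delta method of Pashley (2022), and finally replaces known slopes by fitted ones.

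In this article, we read a scalar linear approximation directly from the normal equations for the intercepts, which are the same for all four models. We then generate the rollout from independent lottery numbers, which makes this approximation a sum of independent variables up to a negligible error. The complete proof is Appendix A. It needs no multi-arm reformulation, permutation CLT, delta method or explicit formula for the slopes.

The proof also exposes a missing hypothesis. The original conditions restrict the outcomes only through cluster-period totals of residuals, whereas the fitted slopes depend on variation within cluster-periods. As a result, **the theorem is false as printed for general individual-level covariates**. Under the original hypotheses we prove an expansion of the estimator that gives the stated conclusion whenever the slopes are consistent, a property on which the original argument also relies. Nothing has to be added for the unadjusted estimator, or for cluster-period-level covariates with weights bounded away from zero. One moment condition covers the general case.

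The ingredients come from earlier work. The coupling is due to Hájek (1960, 1961), and we apply it at every step of the rollout using the same lottery numbers. The linearization of ratios is classical (Cochran, 1977). Expansions around population least squares coefficients appear in Lin (2013), Su and Ding (2021), Schochet et al. (2022) and Chang (2023). For staggered designs, Roth and Sant'Anna (2023) and Chen and Li (2025) take the multi-arm approach, and Zhang et al. (2025, Appendix G) refer to the original proof for a variant of the theorem. Our contributions are the shorter argument and the correction.

Section 2 sets out the design and estimands. Section 3 states the theorem and relates it to the original conditions. Section 4 gives the counterexample, and Section 5 concludes. Proofs are in Appendices A–C.

## 2 Notation and Estimands

### 2.1 Assumptions for the design

There are $I$ clusters, indexed by $i$, and $J$ rollout periods, indexed by $j$. Cell $(i,j)$ contains individuals $k=1,\dots,N_{ij}$. Cluster $i$ adopts treatment at time $A_i\in\{1,\dots,J+1\}$, and $Z_{ij}=\mathbb I\{A_i\le j\}$. Limits are taken along a sequence of finite populations with $I\to\infty$, while $J$ and the number $p$ of covariates stay fixed.

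**Assumption 1 (Potential outcomes).** Each individual has nonrandom potential outcomes $Y_{ijk}(0)$ and $Y_{ijk}(1)$, a nonrandom covariate row vector $X_{ijk}$, and a nonrandom weight $w_{ijk}\ge0$. The observed outcome is $Y_{ijk}(Z_{ij})$.

**Assumption 2 (Randomization).** The vector $(A_1,\dots,A_I)$ is uniform over the allocations that give adoption time $a$ to exactly $\pi_aI$ clusters, for every $a$. The proportions $\pi_a$ are bounded away from zero.

These express Assumptions 1–3 of Chen and Li (2023) and their requirement of proportional allocation. We write $e_j=\pi_1+\dots+\pi_j$ and $I_j=e_jI$, and set $e_{j1}=e_j$ and $e_{j0}=1-e_j$.

### 2.2 Cell totals and causal estimands

For a nonrandom individual-level quantity $f$, which may be a vector or matrix, define its cell total and its scaled total in arm $z$ of period $j$:

$$
[f]_{ij}=\sum_{k=1}^{N_{ij}}w_{ijk}f_{ijk},\qquad \langle f\rangle_{jz}=\frac1I\sum_{i:Z_{ij}=z}[f]_{ij}.
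$$

Let $w_{ij}=[1]_{ij}$, $\bar w_j=I^{-1}\sum_iw_{ij}>0$, $\bar w=\sum_j\bar w_j$ and $\varpi_j=\bar w_j/\bar w$. The estimand is

$$
\tau=\sum_j\varpi_j\{\bar Y_j(1)-\bar Y_j(0)\},\qquad \bar Y_j(z)=\frac{\sum_i[Y(z)]_{ij}}{\sum_iw_{ij}}.
$$

Let $\tilde X_{ijk}$ be $X_{ijk}$ minus its weighted period mean, so that $\sum_i[\tilde X]_{ij}=0$. Put $S_{X,j}=I^{-1}\sum_i[\tilde X^\top\tilde X]_{ij}$.

## 3 Large-sample theory for analysis of covariance

### 3.1 Model formulation

Each working model fits the mean $\mu_{jz}+\tilde X_{ijk}\gamma_{jz}$ in arm $z$ of period $j$. The $2J$ intercepts are always free. The models differ only in which slopes are shared.

| Model | ANCOVA I | ANCOVA II | ANCOVA III | ANCOVA IV |
|---|---|---|---|---|
| $\gamma_{jz}$ may depend on | neither index | $j$ | $z$ | $j$ and $z$ |

The unadjusted estimator is the case $p=0$. Collect the intercepts and the distinct slopes in a vector $\vartheta$, and write the mean as $D_{ijk}(z)\vartheta$. Each entry of the row vector $D_{ijk}(z)$ is $0$, $1$ or a coordinate of $\tilde X_{ijk}$, in a pattern determined by $(j,z)$. The weighted least squares criterion is

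$$
Q(\vartheta)=\sum_{j,z}\big\langle\{Y(z)-D(z)\vartheta\}^2\big\rangle_{jz}.
$$

Let $\hat\theta=(\hat\mu,\hat\gamma)$ be any minimizer of $Q$. The ANCOVA estimator is

$$
\hat\tau=\sum_j\varpi_j(\hat\mu_{j1}-\hat\mu_{j0}).
$$

From now on, $\theta=(\mu,\gamma)$ denotes the minimizer of $\mathbb EQ$. This is the fit to the full set of potential outcomes, each weighted by its probability of being observed. Because the covariates are centered, $\mu_{jz}=\bar Y_j(z)$. The residuals $r_{ijk}(z)=Y_{ijk}(z)-\mu_{jz}-\tilde X_{ijk}\gamma_{jz}$ therefore have centered cell totals:

$$
R_{ij}(z)=[r(z)]_{ij},\qquad \sum_iR_{ij}(z)=0. \tag{1}
$$

### 3.2 Theoretical properties

Define

$$
d_{ij}=\frac1{\bar w}\left\{\frac{R_{ij}(1)}{e_j}+\frac{R_{ij}(0)}{1-e_j}\right\},\qquad
\sigma^2=\frac1{I(I-1)}\sum_i\operatorname{var}\Big(\sum_jd_{ij}Z_{ij}\Big). \tag{2}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that, for all $j$ and $z$:*

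- **(C1)** *$\sum_i\|[f]_{ij}\|^2=O(I)$ for $f\in\{1,\tilde X,r(z)\}$, and $\max_iR_{ij}(z)^2=o(I)$;*
- **(C2)** *$\bar w_j$, the smallest eigenvalue of $S_{X,j}$, and $I\sigma^2$ are bounded away from zero for large $I$.*

*Then the following hold for each working model.*

*(a) The statistic $L=I^{-1}\sum_{i,j}d_{ij}Z_{ij}$ satisfies $L/\sigma\xrightarrow{d}\mathcal N(0,1)$, and*

$$
\hat\tau-\tau=L+O_p(I^{-1})+O_p(I^{-1/2})\,\|\hat\gamma-\gamma\|. \tag{3}
$$

*In particular, whenever $\hat\gamma-\gamma=o_p(1)$,*

$$
\hat\tau-\tau\xrightarrow{p}0\qquad\text{and}\qquad\frac{\hat\tau-\tau}{\sigma}\xrightarrow{d}\mathcal N(0,1). \tag{4}
$$

*(b) We have $\hat\gamma-\gamma=o_p(1)$, and hence (4), if in addition, for all $j$ and $z$:*

- **(C3)** *$\sum_i\|[\tilde X^\top f]_{ij}\|^2=o(I^2)$ for $f\in\{\tilde X,r(z)\}$.*

The proof is in Appendix A. Condition (C1) bounds the mean squares of the cell totals and prevents one residual total from dominating. Condition (C2) excludes degeneracy. Both follow from the original hypotheses, as we show next. Condition (C3) is the only addition. It allows the mean squares of the cell-level cross-products to grow at any rate $o(I)$.

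### 3.3 The original conditions and variance

We restate the quantities of Chen and Li (2023) in the present notation. For an adoption time $a$, define $T_i^a\in\mathbb R^{2J}$ and $h_i^a\in\mathbb R^J$ by

$$
(T_i^a)_j=R_{ij}(z)+\mu_{jz}w_{ij},\qquad (T_i^a)_{J+j}=w_{ij},\qquad (h_i^a)_j=\frac{(2z-1)R_{ij}(z)}{e_{jz}\bar w_j},
$$

where $z=\mathbb I\{a\le j\}$. In their notation, $\pi_ah_i^a$ is the vector $\widetilde W_i^a\widetilde U_i^a$.

Let $S_T^{a,b}$ be the cross-covariance matrix of $T_i^a$ and $T_i^b$ over clusters, with divisor $I-1$. Let $S_{U,W}^{a,b}$ be the corresponding matrix for $\pi_ah_i^a$ and $\pi_bh_i^b$. Their variance is $\varpi^\top\Sigma_\tau\varpi$, where

$$
\Sigma_\tau=\sum_a\frac{S_{U,W}^{a,a}}{\pi_aI}-\frac1I\sum_{a,b}S_{U,W}^{a,b}. \tag{5}
$$

Say that numbers $c_1,\dots,c_I$ have *no dominant term* if $\max_ic_i^2/\sum_ic_i^2\to0$. Their conditions are as follows.

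- (i) For each $j$ and $z$, the $R_{ij}(z)$ have no dominant term.
- (ii) For each $j$, the $w_{ij}-\bar w_j$ have no dominant term.
- (iii) For each $j$, each coordinate of $[\tilde X]_{ij}$ has no dominant term.
- (iv) All the matrices $S_T^{a,b}$, $S_{U,W}^{a,b}$ and $S_{X,j}$ have finite positive definite limits. The correlation matrix of the adoption-group averages of the $T_i^a$ converges.
- (v) Some $\mu_{jz}$ is nonzero.

Here a matrix $M$ is positive definite if $v^\top Mv>0$ for all $v\ne0$. Their asymptotic regime also has bounded cluster sizes and balanced weights that do not vary with $I$ (their Sections 3.2 and 6). We express this as $\max_{i,j}w_{ij}=O(1)$.

**Proposition 1.** *Under Assumptions 1 and 2, $\sigma^2=\varpi^\top\Sigma_\tau\varpi$. If $\max_{i,j}w_{ij}=O(1)$, then (i) and (iv) imply (C1) and (C2).*

The proof is in Appendix B. Thus (4) is exactly the conclusion of the original theorem, and it holds under the original hypotheses together with (C3).

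**Remark 1.** Condition (C3) is empty for the unadjusted estimator. It also follows from the original hypotheses when covariates are constant within cells and the $w_{ij}$ are bounded away from zero. In that case $[\tilde X^\top f]_{ij}=w_{ij}^{-1}[\tilde X]_{ij}^\top[f]_{ij}$. By (iii) and (C1), $\max_i\|[\tilde X]_{ij}\|^2=o(I)$, so the sums in (C3) are $o(I)\,O(I)$.

**Remark 2.** For general covariates, (C3) holds if, for every $j$,

$$
\max_i\big[\|\tilde X\|^2\big]_{ij}=o(I),\qquad \sum_i\big[\|\tilde X\|^2+Y(0)^2+Y(1)^2\big]_{ij}=O(I).
$$

Indeed, $\mathbb EQ(\theta)\le\mathbb EQ(0)$ gives $\sum_i[r(z)^2]_{ij}=O(I)$, and the Cauchy–Schwarz inequality gives $\|[\tilde X^\top f]_{ij}\|^2\le[\|\tilde X\|^2]_{ij}\,[\|f\|^2]_{ij}$. With bounded weights, these requirements are weaker than the fourth-moment assumptions that Su and Ding (2021) use for parallel-arm designs.

**Remark 3.** One could read (iv) as requiring positive definiteness only when $a=b$. Then $\sigma$ can vanish, for example when $J=1$, $e_1=1/2$, $p=0$ and $Y(0)=-Y(1)$. Under that reading we take $\liminf I\sigma^2>0$ as the nondegeneracy assumption. The rest of Proposition 1 is unchanged.

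## 4 A counterexample without the additional condition

Take $J=p=1$, $e_1=1/2$ and unit weights, and drop the index $j$. There are $I=16M$ clusters, one for each value of

$$
(m_i,n_i,t_i,x_i,u_i)\in\{1,\dots,M\}\times\{-1,1\}^4.
$$

Cluster $i$ has $N_i=3+n_i\in\{2,4\}$ members. For a fixed $\kappa>0$, set

$$
X_{ik}=x_i+(-1)^k,\qquad Y_{ik}(z)=\frac{t_i+6(2z-1)}{N_i}+z\,u_im_i^\kappa(-1)^k. \tag{6}
$$

These populations are nested, and their cluster sizes and covariates are bounded. The last term of (6) cancels within every cell, so conditions (i)–(v) do not detect it.

**Proposition 2.** *The populations (6) satisfy (i)–(v). For each of ANCOVA I–IV:*

*(a) if $\kappa=1$, then $\hat\tau$ is inconsistent;*

*(b) if $\kappa=1/2$, then the sums in (C3) are $O(I^2)$, but $(\hat\tau-\tau)/\sigma$ does not converge to $\mathcal N(0,1)$.*

The proof is in Appendix C. Hence (C3) cannot be deleted, and its $o(I^2)$ cannot be weakened to $O(I^2)$.

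## 5 Discussion

Two features of the problem make the proof short. Every working model has a free intercept for each period and arm, so one equation linearizes all four estimators. The treated sets in an SW-CRE are initial segments of a single random ordering, so one coupling handles all periods.

Theorem 1 does not use conditions (ii), (iii) or (v), and it requires no matrix to converge. It therefore also covers the cell-average estimand, for which $w_{ij}=1$, the ratio in (ii) is undefined and $S_T^{a,a}$ is singular. For the period-average estimand it applies after multiplying all weights by $I$, which changes none of $\hat\tau$, $\tau$ and $\sigma$.

The result retains the original restrictions that $J$ and $p$ are fixed and that outcomes do not depend on treatment duration. Condition (C3) is sharp in rate, but we do not claim that it is necessary for every individual sequence of populations.

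## Appendix A. Proof of Theorem 1

We use the following case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2). For each $I$, let $\zeta_1,\dots,\zeta_I$ be independent with mean zero and total variance $s^2>0$. If $|\zeta_i|\le\epsilon_Is$ for constants $\epsilon_I\to0$, then $\sum_i\zeta_i/s\xrightarrow{d}\mathcal N(0,1)$.

**Lemma 1.** *If $\mathcal S$ is a uniformly random $m$-element subset of $\{1,\dots,I\}$, then*

$$
\operatorname{var}\Big(\sum_{i\in\mathcal S}c_i\Big)\le\frac mI\sum_ic_i^2.
$$

*Proof.* Centering the $c_i$ leaves the left side unchanged and does not increase the right side, so assume $\sum_ic_i=0$. The variance is then

$$
\frac mI\sum_ic_i^2+\frac{m(m-1)}{I(I-1)}\sum_{i\ne l}c_ic_l,
$$

and $\sum_{i\neq l}c_ic_l=-\sum_ic_i^2\le0$. ∎

**Lemma 2.** *Suppose $\sum_ic_{ij}=0$ for each $j$, and let $s^2=\sum_i\operatorname{var}(\sum_jc_{ij}Z_{ij})$. Then*

$$
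s^2\ge\sum_j\pi_j\pi_{j+1}\sum_ic_{ij}^2. \tag{7}
$$

*If $s>0$ and $\max_{i,j}|c_{ij}|=o(s)$, then $\sum_{i,j}c_{ij}Z_{ij}/s\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Let $F_i(a)=\sum_jc_{ij}\mathbb I\{a\le j\}$. Then $\operatorname{var}F_i(A_i)=\sum_{a<b}\pi_a\pi_b\{F_i(a)-F_i(b)\}^2$. Keeping only the terms with $b=a+1$ gives (7).

For the limit, draw independent uniform variables $V_1,\dots,V_I$ on $(0,1)$, with ranks $\rho_1,\dots,\rho_I$. By symmetry, the ranks form a uniform permutation independent of the order statistics. We may therefore realize the design as $Z_{ij}=\mathbb I\{\rho_i\le I_j\}$. Compare it with

$$
Z_{ij}^*=\mathbb I\{V_i\le e_j\}=\mathbb I\{\rho_i\le K_j\},\qquad K_j=\#\{i:V_i\le e_j\}.
$$

The count $K_j$ is binomial with mean $I_j$ and variance at most $I$, and it is independent of the ranks. Given $K_j$, the clusters with $Z_{ij}\ne Z^*_{ij}$ form a uniformly random subset of size $|K_j-I_j|$, on which $Z_{ij}-Z_{ij}^*$ has the sign of $I_j-K_j$. Since the $c_{ij}$ are centered, Lemma 1 and (7) give

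$$
\mathbb E\Big\{\sum_ic_{ij}(Z_{ij}-Z_{ij}^*)\Big\}^2\le\frac{\mathbb E|K_j-I_j|}{I}\sum_ic_{ij}^2\le I^{-1/2}\sum_ic_{ij}^2=o(s^2).
$$

Summing the differences over $j$, and using the centering again,

$$
\sum_{i,j}c_{ij}Z_{ij}=\sum_i\zeta_i+o_p(s),\qquad \zeta_i=\sum_jc_{ij}(Z^*_{ij}-e_j).
$$

The $\zeta_i$ are independent, have mean zero, and are bounded by $J\max_{i,j}|c_{ij}|=o(s)$. Their variances sum to $s^2$, because $(Z^*_{ij})_j$ and $(Z_{ij})_j$ have the same law for each $i$. Lindeberg's theorem completes the proof. ∎

*Proof of Theorem 1.* Each arm of each period is a uniformly random subset of the clusters. Lemma 1 therefore gives, for scalar $f$,

$$
\mathbb E\langle f\rangle_{jz}=\frac{e_{jz}}I\sum_i[f]_{ij},\qquad \operatorname{var}\langle f\rangle_{jz}\le\frac1{I^2}\sum_i[f]_{ij}^2. \tag{8}
$$

(a) In every working model, the normal equation for the intercept of arm $z$ in period $j$ is

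$$
\langle1\rangle_{jz}(\hat\mu_{jz}-\mu_{jz})=\langle r(z)\rangle_{jz}-\langle\tilde X\rangle_{jz}(\hat\gamma_{jz}-\gamma_{jz}).
$$

The quantities $\langle1\rangle_{jz}-e_{jz}\bar w_j$, $\langle r(z)\rangle_{jz}$ and $\langle\tilde X\rangle_{jz}$ have mean zero. They are $O_p(I^{-1/2})$ by (8), (C1) and Chebyshev's inequality. Since $e_{jz}\bar w_j$ is bounded away from zero,

$$
\hat\mu_{jz}-\mu_{jz}=\frac{\langle r(z)\rangle_{jz}}{e_{jz}\bar w_j}+O_p(I^{-1})+O_p(I^{-1/2})\|\hat\gamma-\gamma\|. \tag{9}
$$

By definition and by (1),

$$
\langle r(1)\rangle_{j1}=\frac1I\sum_iZ_{ij}R_{ij}(1),\qquad \langle r(0)\rangle_{j0}=-\frac1I\sum_iZ_{ij}R_{ij}(0).
$$

Multiply (9) by $(2z-1)\varpi_j$ and sum over $j$ and $z$. The leading terms add up to $L$, which proves (3) and shows that $L=O_p(I^{-1/2})$.

Now apply Lemma 2 with $c_{ij}=d_{ij}$. These coefficients are centered by (1). By (C1) and (C2), $\max_{i,j}|d_{ij}|=o(I^{1/2})$, while $s^2=I(I-1)\sigma^2$ is at least a positive constant times $I$. Hence $L/\sigma\xrightarrow{d}\mathcal N(0,1)$. If $\hat\gamma-\gamma=o_p(1)$, the remainder in (3) is $o_p(I^{-1/2})$, hence $o_p(\sigma)$, and (4) follows.

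(b) The full system of normal equations is

$$
H(\hat\theta-\theta)=g,\qquad H=\sum_{j,z}\langle D(z)^\top D(z)\rangle_{jz},\qquad g=\sum_{j,z}\langle D(z)^\top r(z)\rangle_{jz}.
$$

We have $\mathbb Eg=0$, because $\theta$ minimizes $\mathbb EQ$. By (8), (C1) and (C3), the variance of every entry of $H$ and $g$ tends to zero. Thus $g=o_p(1)$ and $H-\mathbb EH=o_p(1)$.

Since the covariates are centered, $\mathbb EH$ is block diagonal. Each intercept contributes the entry $e_{jz}\bar w_j$. Each slope contributes the block $\sum e_{jz}S_{X,j}$, summed over the pairs $(j,z)$ that share it. By (C2), the smallest eigenvalue of $\mathbb EH$ is bounded away from zero. The same then holds for $H$ with probability tending to one, so $\hat\theta-\theta=o_p(1)$. ∎

## Appendix B. Proof of Proposition 1

*The variance.* By (1), $\sum_ih_i^a=0$. Hence (5) gives

$$
\varpi^\top\Sigma_\tau\varpi=\frac1{I(I-1)}\sum_i\Big\{\sum_a\pi_a(\varpi^\top h_i^a)^2-\Big(\sum_a\pi_a\varpi^\top h_i^a\Big)^2\Big\}.
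$$

The expression in braces is the variance of $\varpi^\top h_i^{A_i}$. This variable differs from $\sum_jd_{ij}Z_{ij}$ by a constant, so the right side equals $\sigma^2$.

*Condition (C1).* Let $w_{ij}\le C$. The bound for $f=1$ is immediate. For $f=\tilde X$, the Cauchy–Schwarz inequality and (iv) give

$$
\sum_i\|[\tilde X]_{ij}\|^2\le CI\operatorname{tr}S_{X,j}=O(I).
$$

The diagonals of $S_{U,W}^{1,1}$ and $S_{U,W}^{J+1,J+1}$ are bounded, so $\sum_iR_{ij}(z)^2=O(I)$ for $z=1$ and $z=0$, respectively. Condition (i) then gives $\max_iR_{ij}(z)^2=o(I)$.

*Condition (C2).* The bound on $S_{X,j}$ follows directly from (iv). Fix $j$, write $\operatorname{cov}_I$ for covariance over clusters with divisor $I-1$, and abbreviate $w_{ij}$ and $R_{ij}(z)$ to $w$ and $R(z)$. By (iv), $\operatorname{cov}_I(w,w)$ has a positive limit. It is at most $2C\bar w_j$, so $\bar w_j$ is bounded away from zero.

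To bound $I\sigma^2$, choose $\beta$ so that $P_i=(T_i^1)_j-\beta w_{ij}$ satisfies $\operatorname{cov}_I(P,w)=0$. Let $v$ have entry $1$ in position $j$, entry $-\beta$ in position $J+j$, and zeros elsewhere. Since $\|v\|\ge1$, condition (iv) supplies a constant $c>0$ such that, for large $I$,

$$
\operatorname{cov}_I\{P,R(1)\}=\operatorname{cov}_I(P,P)=v^\top S_T^{1,1}v\ge c,\qquad
\operatorname{cov}_I\{P,R(0)\}=v^\top S_T^{1,J+1}v\ge0.
$$

By (2), $\operatorname{cov}_I(P,\bar w\,d_{\cdot j})\ge\operatorname{cov}_I(P,P)$. The Cauchy–Schwarz inequality now gives

$$
\frac{\bar w^2}{I-1}\sum_id_{ij}^2\ge\operatorname{cov}_I(P,P)\ge c.
$$

Finally, (7) and $\bar w\le JC$ yield $I\sigma^2\ge\pi_j\pi_{j+1}c/(JC)^2$. ∎

## Appendix C. Proof of Proposition 2

*The hypotheses.* Direct summation gives $\bar w=3$, $\tilde X=X$, $[X]_i=N_ix_i$, $[X^2]_i=2N_i$ and $\mu_z=2(2z-1)$. The totals

$$
[XY(z)]_i=x_i\{t_i+6(2z-1)\}+zN_iu_im_i^\kappa
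$$

sum to zero over $i$, so all population slopes vanish. Consequently,

$$
R_i(z)=t_i-2(2z-1)n_i,\qquad d_i=\frac{4t_i}3,\qquad \sigma^2=\frac4{9(I-1)}.
$$

The lists in (i)–(iii) are bounded and have constant positive mean squares, so these conditions hold. Condition (v) holds because $\mu_1=2$.

For (iv), we have $T_i^a=(t_i\pm6,\,3+n_i)^\top$. Every $S_T^{a,b}$ therefore tends to the identity, and the correlations of the group averages do not depend on $I$. Also $S_X=6$, $\pi_1h_i^1=(t_i-2n_i)/3$ and $\pi_2h_i^2=-(t_i+2n_i)/3$. Thus $S_{U,W}^{a,b}$ tends to $5/9$ if $a=b$ and to $1/3$ otherwise. This verifies (iv).

*The estimator.* Define

$$
B_1=\sum_iZ_it_i,\qquad B_2=\sum_iZ_iN_ix_i,\qquad B_3=\sum_iZ_iN_iu_im_i^\kappa.
$$

The three coefficient vectors are centered and mutually orthogonal. Their squared norms are $I$, $10I$ and $160\sum_{m\le M}m^{2\kappa}$. In each vector, the largest entry is $O(I^{-1/2})$ times the norm. Let $G_l$ be $2B_l$ divided by the corresponding norm. By Lemma 2 and the Cramér–Wold device, $(G_1,G_2,G_3)$ converges in distribution to a vector $(\xi_1,\xi_2,\xi_3)$ of independent standard normal variables.

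Least squares is linear in the outcomes, so we treat the two terms of $Y_{ik}(z)$ in (6) separately. The first term alone defines a bounded population with the same $\tau$, $d_i$ and $\sigma$. By Theorem 1, its contribution to $\hat\tau$ is

$$
\tau+\tfrac23I^{-1/2}G_1+o_p(I^{-1/2}).
$$

The second term has mean zero in each arm. Its cross-product with $X$ is $B_3$ in the treated arm and zero in the control arm. Up to factors $1+o_p(1)$, each arm has $3I/2$ individuals, the arm means of $X$ are $\pm2B_2/(3I)$, and the centered sum of squares of $X$ in each arm is $3I$.

To the same accuracy, ANCOVA I and II fit the common slope $B_3/(6I)$ to this term. ANCOVA III and IV fit the slope $B_3/(3I)$ in the treated arm and zero in the control arm. In all four cases, the contribution to $\hat\tau$ is $-\{1+o_p(1)\}\,2B_2B_3/(9I^2)$. Therefore, for a constant $C_\kappa>0$,

$$
\hat\tau-\tau=I^{-1/2}\{\tfrac23G_1+o_p(1)\}-I^{\kappa-1}\{C_\kappa G_2G_3+o_p(1)\}.
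$$

If $\kappa=1$, then $\hat\tau-\tau\xrightarrow{d}-C_1\xi_2\xi_3$, which proves (a).

If $\kappa=1/2$, then $(\hat\tau-\tau)/\sigma\xrightarrow{d}\xi_1-\tfrac32C_{1/2}\,\xi_2\xi_3$. This limit has variance greater than one, so it is not standard normal. The sums in (C3) are $O(\sum_im_i)=O(I^2)$, which proves (b). ∎
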